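\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Nor}{\mathcal N}
\newcommand{\ep}{\epsilon}
\newcommand{\ga}{\gamma}
\newcommand{\si}{\sigma}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}

\title{Well-conditioned Normalizing Flows for Degenerate Distributions\\ using Gaussian Padding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A normalizing flow that fits data concentrated near a low-dimensional set is expected to have a nearly singular Jacobian, and in any fixed dimension this is a theorem. Lee, Pabbaraju, Sevekari and Risteski studied padding with independent Gaussians as a route to well-conditioned flows. They obtained conditioning $\kappa^{O(1)}$ for log-concave distributions of condition number $\kappa$. These distributions have $\sqrt\kappa$-conditioned transport maps even without padding, which leaves open whether padding can improve the best possible conditioning at all.

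We show that it can, by an unbounded factor. Take the image of a Gaussian of any dimension under an $L$-bi-Lipschitz embedding into $\R^d$, and pad it with $O(d\log^2(dL/\ep))$ standard Gaussians. The result is $\ep$-approximated by an affine coupling flow whose singular values lie in $[1/(CL),CL]$ at every point, for an absolute constant $C$. The reason is that Gaussian padding can simulate zero padding at constant cost. For log-concave distributions we reduce $\kappa^{O(1)}$ to $O(\log\kappa)$, whereas unpadded flows of any architecture need $\Omega(\sqrt\kappa)$. Topology remains an obstruction: on a non-contractible compact manifold, no amount of padding avoids polynomial ill-conditioning.
\end{abstract}

\section{Introduction}

A normalizing flow models a distribution as the image of a standard Gaussian under an invertible map $f$. Its likelihood involves $f^{-1}$ and $\det Df$, so stable training calls for singular values of $Df$ that are neither very large nor very small \cite{Beh}. Affine coupling networks \cite{Dinh} are a standard parametrization of $f$.

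This requirement appears to conflict with the belief that real data lie near low-dimensional sets. Cornish et al.\ \cite{Cor} proved that if the support of the target is not homeomorphic to the latent space, then the bi-Lipschitz constants of approximating flows tend to infinity. Padding the data with zeros makes coupling networks easy to design, but it makes the target singular as well.

Koehler, Mehta and Risteski \cite{KMR} observed in experiments that padding with \emph{Gaussians} behaves better. Lee, Pabbaraju, Sevekari and Risteski \cite{LPSR} then considered $p\propto e^{-U}$ on $\R^d$ with $I\preceq\nabla^2U\preceq\kappa I$. They showed that $p$, padded with $d$ Gaussians, is approximated by coupling networks of conditioning $\kappa^{O(1)}$, and asked what happens beyond log-concavity. For their class, Caffarelli's theorem \cite{Caf} already gives a $\sqrt\kappa$-conditioned transport map without padding. So the following is not settled by their result.

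\paragraph{Question:} \emph{Can Gaussian padding give well-conditioned flows for distributions on which every unpadded flow is ill-conditioned?}

\medskip
We show that it can, even for singular distributions. The main step is a map with absolutely bounded distortion that collapses one coordinate of a high-dimensional Gaussian almost to zero, and leaves the joint law of the others almost unchanged. Its Jacobian determinant is tiny, but the compression is shared among many directions. The proofs combine this map with a Langevin-type dynamics run at many scales, and with some differential topology.

\section{Overview of results}

\subsection{Notation}

We write $\ga_n=\Nor(0,I_n)$, and $\mathbf 0_n$ for the point mass at the origin of $\R^n$. The Wasserstein-1 distance for the Euclidean norm is $W_1$, and $\TV$ is total variation distance. The letters $C,c$ denote positive absolute constants that may change from line to line. Subscripts, as in $C_p$, indicate dependence. Throughout, $0<\ep\le1/2$ and $L\ge1$. We fix a smooth nonincreasing $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

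\begin{definition}
An \emph{affine coupling block} is a map $(x_S,x_{S^c})\mapsto(x_S,\;x_{S^c}\odot s(x_S)+t(x_S))$, where $s,t$ are smooth and $s$ has positive entries. A \emph{network} is a finite composition of blocks. As in \cite{LPSR}, the set $S$ may differ between blocks.
\end{definition}

Networks form a group containing all affine maps of positive determinant. A network on some of the coordinates extends to the others by the identity. Conjugating a network by a permutation gives a network, so when the input is $\ga_n$, the order of the output coordinates is immaterial.

\begin{definition}
A map $f$ is \emph{$L$-conditioned} if $L^{-1}|z-z'|\le|f(z)-f(z')|\le L|z-z'|$ for all $z,z'$ in its domain. For a diffeomorphism of $\R^n$, this says that all singular values of $Df$ lie in $[1/L,L]$ at every point.
\end{definition}

\begin{definition}
An \emph{$(L,N,\ep)$-model} of a distribution $p$ on $\R^d$ is an $L$-conditioned network $f$ on $\R^{d+N}$ with $W_1(f_\#\ga_{d+N},\,p\times\ga_N)\le\ep$.
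\end{definition}

\subsection{Main results}

The main theorem says that, with Gaussian padding, low intrinsic dimension does not force ill-conditioning. Part (a) treats singular data. Part (b) treats data with arbitrarily small noise, in the divergence that likelihood training minimizes.

\begin{theorem}\label{t:main}
\leavevmode
\begin{enumerate}
\item[(a)] Let $0\le m\le d$, let $g:\R^m\to\R^d$ be $L$-conditioned, and let $p=g_\#\ga_m$. For every $\ep$, $p$ has a $(CL,N,\ep)$-model with $N\le Cd\log^2(dL/\ep)$.
\item[(b)] Let $g$ be a smooth $L$-conditioned diffeomorphism of $\R^d$, and let $p=g_\#\Nor(0,\Sigma)$ for any $0\prec\Sigma\preceq I$. For every $\ep$ there are $N\le C_{g,\Sigma}\log^2(1/\ep)$ and a $CL^3$-conditioned network $f$ on $\R^{d+N}$ with $\KL(p\times\ga_N\,\|\,f_\#\ga_{d+N})\le\ep$.
\end{enumerate}
\end{theorem}

For log-concave distributions we improve the bound of \cite{LPSR} exponentially, and we can also drop smoothness.

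\begin{theorem}\label{t:lc}
\leavevmode
\begin{enumerate}
\item[(a)] Let $p\propto e^{-U}$ on $\R^d$, with $U\in C^2$, $I\preceq\nabla^2U\preceq\kappa I$ and $\kappa\ge2$. For every $\ep$, $p$ has a $(C\log\kappa,N,\ep)$-model $f$ with $N\le Cd\log^2\kappa\cdot\log(d\kappa/\ep)$ and $\KL(p\times\ga_N\,\|\,f_\#\ga_{d+N})\le\ep$.
\item[(b)] Let $p\propto e^{-U}$ with $U-|x|^2/2$ convex and possibly infinite, or let $p$ be log-concave and supported in the unit ball. For every $\ep$, $p$ has a $(C\log(d/\ep),N,\ep)$-model with $N\le Cd\log^3(d/\ep)$.
\end{enumerate}
\end{theorem}

Neither theorem holds with a fixed amount of padding, whatever the architecture.

\begin{proposition}\label{p:pad}
Let $f:\R^{d+N}\to\R^{d+N}$ be any $L$-conditioned bijection with $W_1(f_\#\ga_{d+N},p\times\ga_N)\le\ep\le1/4$.
\begin{enumerate}
\item[(a)] If $p$ is as in Theorem~\ref{t:main}(a), then $L\ge c_p\,\ep^{-(d-m)/(d+N)}$.
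\item[(b)] If $p=\Nor(0,I_d/\kappa)$ and $\ep\le\kappa^{-1/2}/4$, then $L\ge c\,\kappa^{d/(2d+2N)}$.
\end{enumerate}
\end{proposition}

Finally, we identify what padding cannot do.

\begin{theorem}\label{t:top}
Let $p$ have a smooth positive density on a compact smooth $m$-dimensional submanifold $M\subset\R^d$, with or without boundary.
\begin{enumerate}
\item[(a)] If $M$ is contractible, then for every $\ep$, $p$ has a $(C_p\log^2(1/\ep),N,\ep)$-model with $N\le C_p\log^3(1/\ep)$.
\item[(b)] If $M$ is not contractible, then for every $N$, every $L$-conditioned bijection $f$ of $\R^{d+N}$ with $W_1(f_\#\ga_{d+N},p\times\ga_N)\le\ep$ satisfies $L\ge c_p\,\ep^{-1/(2m+2)}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~\ref{t:main} is consistent with \cite{Cor} because the dimension grows as $\ep\to0$. By Proposition~\ref{p:pad}(a), bounded conditioning with $m<d$ requires $N=\Omega(\log(1/\ep))$, and we use $O(\log^2(1/\ep))$. By Proposition~\ref{p:pad}(b), a power of $\kappa$ is unavoidable with the $d$ padding coordinates of \cite{LPSR}.
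\end{remark}

\begin{remark}
\emph{Every} log-concave $p$ has models of conditioning $C_p\log^2(1/\ep)$. Indeed, $p$ has exponential tails, so conditioning it on a ball of radius $R=C_p\log(1/\ep)$ costs at most $\ep/2$. Rescale this ball to unit radius, apply Theorem~\ref{t:lc}(b) with accuracy $\ep/(2R)$, and multiply the data coordinates by $R$.
\end{remark}

\begin{remark}
Our conditioning bounds hold on the whole space, whereas those of \cite{LPSR} hold on a ball. On any fixed ball, $s$ and $t$ can be replaced by polynomials through $C^1$ approximation. As in \cite{LPSR}, the bounds concern the network as a whole, and we do not bound the number of blocks. The absolute constants are large.
\end{remark}

\section{Preliminaries}

\subsection{Heat flow of log-concave distributions}

Let $p$ be as in either part of Theorem~\ref{t:lc}, and write $p_t=p*\Nor(0,tI)=e^{-V_t}$. Put $a=1/\kappa$ in part (a) and $a=0$ in part (b).

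\begin{fact}\label{f:heat}
For $t>0$ we have $0\preceq\nabla^2V_t\preceq I/(t+a)$ and $\|\nabla^2V_t-I/t\|\le t^{-2}$.
\end{fact}

Indeed, convolution preserves log-concavity, and
\[
\nabla^2V_t(x)=I/t-t^{-2}\operatorname{Cov}(X\mid X+\sqrt tZ=x),\qquad (X,Z)\sim p\times\ga_d .
\]
The covariance is at most $I$, by the Brascamp--Lieb inequality \cite{BL} or by the bound on the support. In part (a) it is at least $(\kappa+1/t)^{-1}I$, by the Cram\'er--Rao inequality; see also \cite[Appendix A]{LPSR}. We also recall that the heat equation for $p_t$ is the continuity equation of the velocity field $\frac12\nabla V_t$.

\subsection{Extension theorems and topology}

\begin{fact}[Kirszbraun \cite{Kir}]\label{f:kir}
An $L$-Lipschitz map from a subset of $\R^m$ to $\R^d$ has an $L$-Lipschitz extension to $\R^m$.
\end{fact}

\begin{fact}[Smale; see {\cite[\S9]{Mil}}]\label{f:smale}
A compact contractible smooth manifold of dimension at least $6$ with simply connected boundary is diffeomorphic to a closed ball.
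\end{fact}

\begin{fact}[Dacorogna--Moser \cite{DM}]\label{f:dm}
A probability measure with positive H\"older density on a closed ball is the image of the uniform measure under a $C^1$ diffeomorphism of that ball.
\end{fact}

\section{Proof Outline of Theorems~\ref{t:main} and~\ref{t:lc}}

We state the lemmas here and deduce the two theorems from them. The lemmas, Proposition~\ref{p:pad} and Theorem~\ref{t:top} are proved in the appendices.

\subsection{Overview of strategy}

Suppose we want to shrink $x\sim\ga_1$, and imagine that the padding contained independent Gaussians $y_0,\dots,y_{J-1}$ with standard deviations $1,\Lambda^{-1},\dots,\Lambda^{1-J}$. Swap $x$ with $y_0$ and divide $x$ by $\Lambda$. Then swap $x$ with $y_1$, divide again, and so on. The padding keeps its law, and $x$ ends with standard deviation $\Lambda^{-J}$. The whole map is a weighted cyclic shift, so it is $\Lambda$-conditioned for every $J$.

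The padding has no such thin coordinates. However, for $v\sim\ga_k$, an oscillating function such as $\si k^{-1/2}\sum_i\sin(v_i/\si)$ imitates one. It has fluctuations of order $\si$ and a gradient of order $1$, and it is nearly linear over distances much smaller than $\si\sqrt k$. The imitation fails only on a set of probability $e^{-\Omega(k)}$. Conditioning must hold on that set too, so we arrange that the first failure switches off all later swaps.

\subsection{Squeezing a Gaussian is well-conditioned}

\begin{lemma}\label{l:squeeze}
Let $0<\si\le1$, $0<\delta\le1/2$ and $\ell=\log(e/\si)$. There are $N\le C\ell\log(\ell/\delta)$ and a $C$-conditioned network $S$ on $\R^{1+N}$ with
\[
\TV\big(S_\#\ga_{1+N},\ \Nor(0,\si^2)\times\ga_N\big)\le\delta .
\]
\end{lemma}

We call $S$ a \emph{squeezer}. Its inverse turns a thin Gaussian back into a standard one, with the same error. Any number of squeezers acting on disjoint sets of coordinates are jointly $C$-conditioned. The proof is in Appendix~\ref{a:squeeze}.

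\subsection{Approximation by affine coupling blocks}

Call a map of $\R^n$ \emph{admissible} if it is a finite composition of maps of two kinds. The first kind are affine maps of positive determinant. The second kind are flow maps of smooth time-dependent vector fields that involve only a set of two or more coordinates, and are compactly supported in those coordinates. Inverses of admissible maps are admissible.

\begin{lemma}\label{l:coupling}
If $T$ is admissible and $L$-conditioned, $\nu$ has a continuous density, and $\delta>0$, then some $2L$-conditioned network $f$ satisfies $\TV(f_\#\nu,T_\#\nu)\le\delta$.
\end{lemma}

Since our padding is polylogarithmic in the error, total variation bounds suffice for the other metrics.

\begin{lemma}\label{l:metrics}
Let $f$ be a $B$-conditioned diffeomorphism of $\R^n$. Let $Y\sim P$ satisfy $\E|Y-\E Y|^4\le B^4n^2$ and $\TV(f_\#\ga_n,P)\le\delta\le1/4$. Then $W_1(f_\#\ga_n,P)\le CB\sqrt{n\delta}$. If $P$ has density at most $e^{Bn}$, then also $\KL(P\,\|\,f_\#\ga_n)\le CB^4n\sqrt\delta$.
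\end{lemma}

Both lemmas are proved in Appendix~\ref{a:tech}.

\subsection{Langevin dynamics at many scales}

The construction in \cite{LPSR} uses one velocity variable of unit variance. Squeezers give us a fresh velocity at every scale. With $p$ and $a$ as in Fact~\ref{f:heat}, fix $0<t_0<1$ and define
\[
t_j+a=(5/4)^j(t_0+a),\qquad J=\min\{j:t_j\ge1\},\qquad \si_j^2=\frac{t_j+a}2,\qquad \nu=\prod_{j<J}\Nor(0,\si_j^2I_d).
\]

\begin{lemma}\label{l:langevin}
For every $\delta>0$ there is an admissible $CJ$-conditioned map $T$ of $\R^{d+Jd}$ with $\TV(T_\#(p_{t_0}\times\nu),\ga_d\times\nu)\le\delta$.
\end{lemma}

Stage $j$ carries $p_{t_j}$ to $p_{t_{j+1}}$. Neither the stage nor its inverse expands the position variable, so the distortions of the stages add rather than multiply. The proof is in Appendix~\ref{a:langevin}.

\subsection{Putting components together}

We first make precise how Gaussian padding simulates zero padding. Theorem~\ref{t:main}(a) is the case $\mu=\ga_m$ of the next lemma.

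\begin{lemma}\label{l:transfer}
Let $\mu$ be a distribution on $\R^m$ with finite first moment, and let $g:\operatorname{supp}\mu\to\R^d$ be $L$-conditioned. There are $N\le C(m+d)\log^2((m+d)L/\ep)$ and a $CL$-conditioned network $f$ with
\[
W_1\big(f_\#(\mu\times\ga_d\times\ga_N),\ \ga_m\times g_\#\mu\times\ga_N\big)\le\ep .
\]
\end{lemma}

\begin{proof}
Let $\alpha\le1/2$, and take a squeezer $S$ with $\si=\alpha$ and $\delta=\alpha^4$. It uses $N_0\le C\log^2(1/\alpha)$ padding coordinates. By Lemma~\ref{l:metrics}, $S_\#\ga_{1+N_0}$ is within $C\alpha$ of $\mathbf 0_1\times\ga_{N_0}$ in $W_1$. Since $S^{-1}$ is $C$-Lipschitz, $S^{-1}_\#(\mathbf 0_1\times\ga_{N_0})$ is within $C\alpha$ of $\ga_{1+N_0}$.

By Fact~\ref{f:kir} and mollification, there are smooth $L$-Lipschitz maps $G:\R^m\to\R^d$ and $H:\R^d\to\R^m$ within $\alpha$ of $g$ and $g^{-1}$ on their domains. Consider the two blocks
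\begin{equation}\label{e:klee}
y'=Ly+G(z),\qquad z'=\big(z-H(y')\big)/L .
\end{equation}
The inverse of $(z,y)\mapsto(z',y')$ is given by $z=Lz'+H(y')$ and $y=(y'-G(z))/L$. In each direction, three of the four blocks of the Jacobian have norm at most $L$, and the fourth has norm at most $2L$. So the map is $3L$-conditioned. For $z\in\operatorname{supp}\mu$, it sends $(z,0)$ to within $3\alpha$ of $(0,g(z))$.

Now squeeze the $d$ coordinates of $y$, apply \eqref{e:klee}, and apply inverse squeezers to the $m$ coordinates of $z'$. Each squeezer uses its own padding. The composition is $CL$-conditioned and has error at most $C(m+d)L\alpha$. Take $\alpha=c\ep/((m+d)L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(b)]
After precomposing $g$ with a reflection that preserves $\Nor(0,\Sigma)$, we may assume $\det Dg>0$. For $z=(x,y)\in\R^d\times\R^d$ put $G(z)=(g(x),y)$ and
\[
R(z)=(x\cos\theta-y\sin\theta,\ x\sin\theta+y\cos\theta),\qquad\theta=\tfrac\pi2\chi(|z|/r).
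\]
The map $R$ is the flow of a compactly supported field, and it is $C$-conditioned for every $r$. Hence $\Phi=(GRG^{-1})R^{-1}$ is admissible and $CL^2$-conditioned. If $r$ is large, then $\Phi(x,y)=(g(x),g^{-1}(y))$ on any prescribed ball.

Follow $\Phi$ by $y\mapsto Dg(y_0)(y-y_0)$, where $y_0=g^{-1}(0)$. The result $T$ is admissible and $CL^3$-conditioned. On the ball it equals $(g(x),\psi(y))$, where $\psi(0)=0$ and $D\psi(0)=I$.

The rescaled map $u\mapsto\psi(\tau u)/\tau$ equals $u+O(\tau|u|^2)$ for $|u|\le\tau^{-1/6}$, with Jacobian $I+O(\tau|u|)$. There it changes the Gaussian density by a factor $1+O(\sqrt\tau)$. So $\psi$ moves $\Nor(0,\tau^2I)$ by at most $C_g\sqrt\tau$ in total variation.

Take $\tau=\delta^2$ and $r$ large. Produce $\Nor(0,\Sigma)\times\Nor(0,\tau^2I)$ with $2d$ squeezers and a rotation. Apply the network that Lemma~\ref{l:coupling} gives for $T$, and then $d$ inverse squeezers. The composition is $CL^3$-conditioned, uses $N\le C_{g,\Sigma}\log^2(1/\delta)$ padding coordinates, and has total variation error at most $C_g\delta$. Apply Lemma~\ref{l:metrics} with $B=C_{g,\Sigma}$ and $\delta=c_{g,\Sigma}\,\ep^3$.
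\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lc}]
We have $\si_j\le1$ for $j<J$, so $Jd$ squeezers produce $\nu$. Apply the network that Lemma~\ref{l:coupling} gives for the inverse of the map in Lemma~\ref{l:langevin}. Then remove $\nu$ with $Jd$ inverse squeezers. The composition is $CJ$-conditioned, and its output is within $(2Jd+2)\delta$ of $p_{t_0}\times\ga_N$ in total variation.

For (a), choose $t_0$ so small that $\TV(p_{t_0},p)\le\delta$. Then $J\le C\log\kappa$ and $\si_j^2\ge1/(2\kappa)$, so $N\le Cd\log^2\kappa\cdot\log(\kappa/\delta)$. The density of $p$ is at most $(\kappa/2\pi)^{d/2}$. The Poincar\'e inequality bounds the centered fourth moment of $p\times\ga_N$ by $C(d+N)^2$. Apply Lemma~\ref{l:metrics} with $B=C\log\kappa$ and $\delta=(\ep/d\kappa)^C$.

For (b), take $t_0=\ep^2/(4d)$, so that $W_1(p_{t_0},p)\le\ep/2$ and $J\le C\log(d/\ep)$. The same moment bound holds for $p_{t_0}\times\ga_N$. Apply Lemma~\ref{l:metrics} with $\delta=(\ep/d)^C$.
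\end{proof}

\section{Related Work}

Universality of coupling flows, without control of conditioning, was shown in \cite{Hua,KMR,Tes}. Approximation of derivatives is treated in \cite{Ish,Lyu}. Draxler et al.\ \cite{Dra} use bi-Lipschitz blocks whose number grows with the accuracy. Iske and Sch\"onlieb \cite{IS} use bi-Lipschitz diffusion flows whose constants depend on the accuracy. Lower bounds in fixed dimension appear in \cite{Cor,Ver}, and Lipschitz transport along the heat flow is developed in \cite{KM,MS}. The closest work is \cite{LPSR}, from which we take the padded setting and the use of a deterministic position--velocity dynamics. We know of no earlier result in which Gaussian padding beats a conditioning lower bound that holds for all unpadded maps.

Several devices in the proofs are classical. Passing a defect along coordinates of geometrically decreasing size is familiar from the Hilbert cube; see \cite{Hoh} for the Lipschitz setting. The map \eqref{e:klee} is a rescaled form of Klee's trick \cite{Klee}, which is also the usual way to exploit zero padding. The commutator in the proof of Theorem~\ref{t:main}(b) is that of Whitehead's lemma. The bracket identity \eqref{e:bracket} comes from Anders\'en--Lempert theory \cite{AL,KK}. Lemma~\ref{l:corner} adapts the contraction argument for Hamiltonian Monte Carlo \cite{CV}. The proof of Theorem~\ref{t:top}(b) uses the Gaussian rotation of Maurey and Pisier \cite{Pis}.

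\section{Conclusion}

Polylogarithmically many Gaussian coordinates per data coordinate remove the ill-conditioning caused by low dimension, and reduce exponentially the ill-conditioning caused by a large Hessian. They do not remove the ill-conditioning caused by topology. We have not determined whether the logarithmic conditioning in Theorems~\ref{t:lc} and~\ref{t:top}(a) can be made constant, how deep the networks must be, or whether training finds them.

\appendix

\section{Conditioning: proof of Lemma~\ref{l:squeeze}}\label{a:squeeze}

\subsection{Chains of maps that share one variable}

The \emph{corner} of a linear map of $E\oplus E'$ is its $E\to E$ block.

\begin{lemma}\label{l:chain}
Let $M_0,\dots,M_{J-1}$ be linear maps of the orthogonal sum $E\oplus E_0\oplus\dots\oplus E_{J-1}$. Suppose $M_j$ acts on $E\oplus E_j$ and is the identity on the other summands. If each $M_j$ has norm at most $B$, where $B\ge1$, and corner of norm at most $\lambda$, then $\|M_{J-1}\cdots M_0\|\le2B^2\sum_{i=0}^J\lambda^i$.
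\end{lemma}

\begin{proof}
Take a unit vector $(h_0,\xi_0,\dots,\xi_{J-1})$, and let $h_j$ be its $E$-component after $j$ maps. Then $|h_{j+1}|\le\lambda|h_j|+B|\xi_j|$. Young's convolution inequality gives $(\sum_{j\le J}|h_j|^2)^{1/2}\le B\sum_{i\le J}\lambda^i$. The squared norm of the output is at most $|h_J|^2+B^2\sum_{j<J}(|h_j|^2+|\xi_j|^2)$, and the bound follows.
\end{proof}

\subsection{A measure-preserving near-swap}

Fix $0<\si\le1$ and $k\ge1$, and put $\rho=\si\sqrt k$. For $t\in\R$ let
\[
w(t)=c_\si\,\chi(|t|)\cos(t/\si),\qquad u(t)=t\,w(t)-w'(t).
\]
Gaussian integration by parts gives, under $\ga_1$,
\[
\E u=0,\qquad \E[wu']=\E u^2=\E w^2+\E (w')^2 .
\]
Choose $c_\si>0$ so that $\E u^2=\si^{-2}$. Since $\int_{-1}^1\sin^2(t/\si)\,dt\ge c$, we have $c_\si\le C$. Hence $|w^{(i)}|\le C\si^{-i}$ for $i\le3$, and $|u^{(i)}|\le C\si^{-i-1}$ for $i\le2$. For $v\in\R^k$ define
\begin{gather*}
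W(v)=\frac{(w(v_1),\dots,w(v_k))}{\sqrt k},\qquad q(v)=\frac{\si^2}{\sqrt k}\sum_iu(v_i),\qquad a(v)=\langle W,\nabla q\rangle=\frac{\si^2}k\sum_i(wu')(v_i),\\
b(v)=\Big(q(v)^2+\rho^2(a(v)-1)^2+\rho^2|v|^2/k^2\Big)^{1/2}.
\end{gather*}
Here $q$ imitates a thin coordinate, and $b$ measures how atypical $v$ is. The last term in $b$ makes its sublevel sets compact. The derivative bounds give $|\nabla a|\le C/\rho$ and, for an absolute constant $K\ge1$,
\begin{equation}\label{e:K}
|W|,\ |\nabla q|,\ \operatorname{Lip}(b)\le K,\qquad\|DW\|,\ \|\nabla^2q\|\le K/\rho .
\end{equation}
Both $q/\rho$ and $a-1$ are averages of $k$ independent centered variables bounded by $C$. Hoeffding's inequality and Gaussian tail bounds therefore show that, for every $\theta>0$,
\begin{equation}\label{e:conc}
\Pr\big[x^2+b(v)^2>\theta^2\rho^2\big]\le C_\theta e^{-c_\theta k}\qquad\text{when }(x,v)\sim\Nor(0,\si^2)\times\ga_k .
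\end{equation}

Consider the vector field $Y(x,v)=(q(v),\,-xW(v))$ on $\R\times\R^k$. It is complete because $q$ and $W$ are bounded. Its divergence with respect to $\Nor(0,\si^2)\times\ga_k$ is
\[
-\frac{xq}{\si^2}-x\big(\operatorname{div}W-\langle v,W\rangle\big)=-\frac{xq}{\si^2}+\frac x{\sqrt k}\sum_iu(v_i)=0 .
\]
So the flow of $Y$ preserves this measure exactly.

\begin{lemma}\label{l:swap}
Suppose $|x|\le\theta\rho$ and $b(v)\le\theta\rho$ along a trajectory of $Y$ over $[0,\pi/2]$, where $\theta\le1$. Then the Jacobian of the time-$\pi/2$ map at the starting point, and its inverse, both have $(1,1)$ entry of size at most $C\theta$.
\end{lemma}

\begin{proof}
The variable $v$ stays within $C\theta\rho$ of its initial value $\bar v$. By \eqref{e:K}, along the trajectory,
\[
DY=\begin{bmatrix}0&\nabla q^\top\\-W&-x\,DW\end{bmatrix}\quad\text{is within $C\theta$ of}\quad Q=\begin{bmatrix}0&\nabla q(\bar v)^\top\\-W(\bar v)&0\end{bmatrix}.
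\]
By Gr\"onwall's inequality, the Jacobian and its inverse are within $C\theta$ of $e^{\pm\pi Q/2}$. The first basis vector satisfies $Q\mathbf e_1\perp \mathbf e_1$ and $Q^2\mathbf e_1=-a(\bar v)\mathbf e_1$. So both exponentials have $(1,1)$ entry $\cos(\frac\pi2\sqrt{a(\bar v)})$. This is $O(\theta)$, since $|a(\bar v)-1|\le\theta$.
\end{proof}

\subsection{The construction}

Set $A=e^{\pi K^2}$ and $\Lambda=7A^2$. Fix a smooth $\varphi:\R\to\R$ with $\varphi'>0$, with $\varphi(y)=y/\Lambda$ for $|y|\le1$, and with $\varphi(y)=y$ for $|y|\ge2$. Let $\eta\le1/(6A^2)$ be a small absolute constant, chosen below.

We work with $x\in\R$ and blocks $v^0,\dots,v^{J-1}\in\R^k$. Let $\rho_j,b_j,Y_j$ be the objects above for $\si_j=\Lambda^{-j}$, acting on $(x,v^j)$, and put $r_j=\eta\rho_j$. Define the \emph{flag} of block $j$ by
\[
\beta_j=b_j\cdot\big(1-\chi(2b_j/r_j)\big).
\]
It is smooth, it vanishes when $b_j\le r_j/2$, and it equals $b_j$ when $b_j\ge r_j$. Let
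\[
F_j=\Big(\sum_{i<j}\beta_i(v^i)^2\Big)^{1/2},\qquad e_j=\big(x^2+b_j(v^j)^2+F_j^2\big)^{1/2}.
\]
The blocks are disjoint, so $F_j$ and $e_j$ are $C$-Lipschitz uniformly in $j$. Stage $j$ is $T_j=P_j\circ R_j$, where
\begin{itemize}
\item $R_j$ is the time-$\pi/2$ map of the field $\chi\big(e_j/(3A^2r_j)\big)\,Y_j$;
\item $P_j$ changes only $x$, by $x\mapsto x+\chi(F_{j+1}/r_j)\,\big(r_j\varphi(x/r_j)-x\big)$.
\end{itemize}
Let $T=T_{J-1}\circ\dots\circ T_0$.

Both $R_j$ and $P_j$ are smooth and compactly supported in $(x,v^0,\dots,v^j)$. The map $P_j$ has positive derivative in $x$, so linear interpolation joins it to the identity through compactly supported diffeomorphisms. Hence $T$ is admissible.

By \eqref{e:K}, $|Y_j|\le2Ke_j$. The quantity $F_j$ is constant along the flow defining $R_j$, so $|\dot e_j|\le2K^2e_j$ there. Therefore
\begin{equation}\label{e:growth}
\text{$e_j$ changes by a factor of at most $A$ during $R_j$.}
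\end{equation}
On the support of the cutoff we have $e_j\le6A^2r_j\le\rho_j$. So there $\|DY_j\|\le3K$ and $|Y_j|\le Cr_j$, while the cutoff has gradient at most $C/r_j$. Thus $R_j$ is the flow of a $C$-Lipschitz field. For $P_j$, the derivative in $x$ lies between $\min\varphi'$ and $\max\varphi'$. The gradient of the new $x$ in the other variables is at most $C$, because $|r_j\varphi(x/r_j)-x|\le4r_j$. It follows that every $T_j$ is $B$-conditioned for an absolute constant $B$.

\subsection{Proof that $T$ is well-conditioned}

Fix an input point and follow it through the stages. Call stage $j$ \emph{regular} if $e_j<3Ar_j$ before $R_j$ and $F_{j+1}<r_j$ after $R_j$.

\paragraph{Regular stages.} By \eqref{e:growth}, both cutoffs equal $1$ for all nearby points. So locally $T_j$ is the flow of $Y_j$ followed by $x\mapsto r_j\varphi(x/r_j)$, and its Jacobian acts only on $(x,v^j)$. Lemma~\ref{l:swap} applies with $\theta=3A^2\eta$. Hence the $(1,1)$ entries of $DT_j$ and of its inverse have size at most $CA^2\eta\,\sup\max(\varphi',1/\varphi')$. We fix $\eta$ so that this is at most $1/2$.

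\paragraph{The first irregular stage.} Let $j$ be this stage, if there is one. We claim that on leaving it,
\begin{equation}\label{e:exit}
\max(|x|,F_{j+1})\ge r_j .
\end{equation}
If $F_{j+1}\ge r_j$ after $R_j$, this holds because $P_j$ changes only $x$. Otherwise $e_j\ge3Ar_j$ before $R_j$, and so $e_j\ge3r_j$ after $R_j$ by \eqref{e:growth}. At that moment $F_j<r_j$ and $\beta_j<r_j$, and the latter forces $b_j<r_j$. Hence $x^2\ge7r_j^2$. So $P_j$ fixes $x$, and \eqref{e:exit} follows.

\paragraph{Later stages.} For $i>j$ we have $r_j\ge7A^2r_i$. At a point satisfying \eqref{e:exit}, this gives $e_i>6A^2r_i$ and $\max(|x|,F_{i+1})>2r_i$. So $R_i$ and $P_i$ are the identity near that point, for every $i>j$.

\medskip
Thus $DT$ is a product of regular Jacobians followed by at most one further factor. Apply Lemma~\ref{l:chain} with $\lambda=1/2$ to the regular Jacobians, and again to their inverses in reverse order. We obtain $\|DT\|,\|(DT)^{-1}\|\le4B^3$ at every point.

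\subsection{The law of the output}

Let $\bar T_j$ be the time-$\pi/2$ map of $Y_j$ followed by $x\mapsto x/\Lambda$. It carries $\Nor(0,\si_j^2)\times\ga_{Jk}$ exactly to $\Nor(0,\si_{j+1}^2)\times\ga_{Jk}$. Run these maps on an input drawn from $\ga_{1+Jk}$. By \eqref{e:conc}, with probability at least $1-CJe^{-ck}$, we have $x^2+b_j^2\le(r_j/2A)^2$ on entering each stage $j$.

On this event $T_j$ agrees with $\bar T_j$, by induction on $j$. Indeed, if $F_j=0$, then \eqref{e:growth} gives $e_j\le r_j/2$ throughout $R_j$. So the cutoff is inactive, and afterwards $\beta_j=0$ and $|x|\le r_j/2$. Hence $F_{j+1}=0$, and $P_j$ divides $x$ by $\Lambda$. We conclude that
\[
\TV\big(T_\#\ga_{1+Jk},\ \Nor(0,\Lambda^{-2J})\times\ga_{Jk}\big)\le CJe^{-ck}.
\]
Take $J=1+\lfloor\log_\Lambda(1/\si)\rfloor$ and $k=\lceil C\log(J/\delta)\rceil$, so that the right side is at most $\delta/2$. Multiply $x$ by $\si\Lambda^J\in[1,\Lambda]$, and apply Lemma~\ref{l:coupling} with error $\delta/2$. This proves Lemma~\ref{l:squeeze}.\qed

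\section{Proof of Lemma~\ref{l:langevin}}\label{a:langevin}

\begin{lemma}\label{l:corner}
Let $H(s)$ be continuous and symmetric, with $0\preceq H(s)\preceq I/2$. Suppose that on $[0,1]$,
\[
\dot h=\xi+\tfrac{1-s}2Hh,\qquad\dot\xi=-Hh .
\]
If $\xi(0)=0$ then $|h(1)|\le|h(0)|$. If $\xi(1)=0$ then $|h(0)|\le|h(1)|$.
\end{lemma}

\begin{proof}
In the two cases respectively,
\[
h(s)=h(0)+\int_0^s\Big(\frac{1-r}2-(s-r)\Big)Hh\,dr,\qquad h(s)=h(1)-\int_s^1\Big(\frac{1-r}2+r-s\Big)Hh\,dr .
\]
Put $(h_{\rm in},h_{\rm out})=(h(0),h(1))$ and $\omega(r)=(1-r)/2$ in the first case. Put $(h_{\rm in},h_{\rm out})=(h(1),h(0))$ and $\omega(r)=(1+r)/2$ in the second. In both cases $h_{\rm out}=h_{\rm in}-\int_0^1\omega Hh$, and the kernel is bounded by $\omega$ in absolute value.

Let $P=\int_0^1\omega|Hh|$ and $D=\int_0^1\omega\langle Hh,h\rangle$. Then $|h(s)-h_{\rm in}|\le P$. Also $P^2\le D/2$, because $|Hh|^2\le\frac12\langle Hh,h\rangle$ and $\int\omega\le1$. Therefore
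\[
|h_{\rm out}|^2\le|h_{\rm in}|^2-2\int_0^1\omega\langle Hh,h_{\rm in}\rangle+P^2\le|h_{\rm in}|^2-2D+3P^2\le|h_{\rm in}|^2.\qedhere
\]
\end{proof}

\paragraph{One stage.} Let $v\sim\Nor(0,\si_j^2I_d)$ be the $j$-th velocity. For $s\in[0,1]$ put $t(s)=t_j+\si_j^2(s-s^2/2)$, so that $t(1)=t_{j+1}$, and let $G_s=\si_j^2\nabla V_{t(s)}$. By Fact~\ref{f:heat}, $0\preceq DG_s\preceq I/2$. Consider
\begin{equation}\label{e:stage}
\dot x=\psi\,v+\psi^2\,\tfrac{1-s}2\,G_s(x),\qquad\dot v=-\psi\,G_s(x).
\end{equation}
First let $\psi\equiv1$. The Hamiltonian part $(v,-G_s)$ is divergence-free with respect to $p_{t(s)}\times\Nor(0,\si_j^2I)$. The remaining term is $\frac12\dot t\,\nabla V_t$, the velocity of the heat flow. The field is smooth and globally Lipschitz, so its flow carries $p_{t_j}\times\Nor(0,\si_j^2I)$ to $p_{t_{j+1}}\times\Nor(0,\si_j^2I)$.

To obtain compact support, take instead $\psi(z)=\chi(\zeta\log(1+|z|^2))$, where $z=(x,v)$ and $\zeta>0$ is small. Below, $O(\zeta)$ may depend on everything except $\zeta$ and the starting point. We have $|\nabla\psi|\le C\zeta/(1+|z|)$, and $v$ and $G_s(x)$ grow at most linearly. So the terms of the linearization of \eqref{e:stage} that contain $\nabla\psi$ are $O(\zeta)$, and along a trajectory $\psi$ stays within $O(\zeta)$ of its initial value $\psi_0$.

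By Gr\"onwall's inequality, the Jacobian of the stage and its inverse are within $O(\zeta)$ of the forward and backward solution operators of
\[
\dot h=\psi_0\,\xi+\psi_0^2\,\tfrac{1-s}2Hh,\qquad\dot\xi=-\psi_0Hh,\qquad H(s)=DG_s(x(s)).
\]
These operators have norm at most $C$. Their corners have norm at most $1$, by Lemma~\ref{l:corner} applied to $(h,\psi_0\xi)$ and $\psi_0^2H$. So for small $\zeta$, the true corners have norm at most $1+1/J$. By Lemma~\ref{l:chain}, the composition of the $J$ stages is $CJ$-conditioned.

\paragraph{From $p_{t_J}$ to the Gaussian.} Note that $1\le t_J\le2$. Set $y=x/\sqrt{t_J}$ and run
\[
\dot y=\frac{\nabla V_t(\sqrt t\,y)}{2\sqrt t}-\frac y{2t}
\]
from time $t_J$ to a large time $t_*$. This is the heat flow in rescaled coordinates. At time $t$ the law of $y$ is that of $X/\sqrt t+Z$ with $(X,Z)\sim p\times\ga_d$. Fix $t_*$ so that this law is within $\delta/2$ of $\ga_d$ in total variation.

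By Fact~\ref{f:heat}, the field has Lipschitz constant at most $1/(2t^2)$. Multiply it by $\psi$, now evaluated on all the coordinates. The time integral of its Lipschitz constant is then at most $1/2+O(\zeta)$, so this last flow is $C$-conditioned.

The composition $T$ of all these maps is admissible and $CJ$-conditioned. As $\zeta\to0$, it agrees with the version without cutoffs on balls that exhaust the space. So for small $\zeta$ the cutoffs cost at most $\delta/2$ in total variation.\qed

\section{Proofs of Proposition~\ref{p:pad} and Theorem~\ref{t:top}}

In the two lower bounds, put $n=d+N$, and couple $Z\sim\ga_n$ with $(X,V)\sim p\times\ga_N$ so that $\Delta=|f(Z)-(X,V)|$ has $\E\Delta\le\ep$.

\subsection{Proof of Proposition~\ref{p:pad}}

Let $p(\Omega)\ge3/4$, and let $\Omega'$ be the closed $4\ep$-neighborhood of $\Omega$. With probability at least $1/4$ we have $X\in\Omega$, $|V|\le2\sqrt N$ and $\Delta\le4\ep$. In that case $f(Z)\in\Omega'\times B(0,2\sqrt N+1)$. This ball in $\R^N$ has volume at most $C^N$, and $f(Z)$ has density at most $L^n$. Hence $(CL)^n\operatorname{vol}(\Omega')\ge1/4$.

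For (a), take $\Omega=g(B(0,2\sqrt m))$. It is covered by $C_p\ep^{-m}$ balls of radius $\ep$, so $\operatorname{vol}(\Omega')\le C_p\ep^{d-m}$. For (b), take $\Omega=B(0,2\sqrt{d/\kappa})$, so that $\operatorname{vol}(\Omega')\le(C/\sqrt\kappa)^d$.\qed

\subsection{Proof of Theorem~\ref{t:top}(a)}

Let $u_k$ be the uniform distribution on the closed unit ball $B^k$. We first find a bi-Lipschitz map $g:B^{m+6}\to M\times B^6$ with $g_\#u_{m+6}=p\times u_6$.

The product $\mathcal W=M\times B^6$ has a corner along $\partial M\times S^5$. By the collar theorem, a neighborhood of the corner is its product with a neighborhood of the origin in a quadrant. Straighten the corner with the chart $re^{i\theta}\mapsto re^{2i\theta}$ on the quadrant. This chart is bi-Lipschitz and multiplies area by the constant $2$. So $\mathcal W$ becomes a smooth manifold with boundary, on which $p\times u_6$ has a positive Lipschitz density.

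The set $\partial M\times\{0\}$ has codimension $6$ in $\partial\mathcal W$, and its complement deformation retracts onto $M\times S^5$. Hence $\partial\mathcal W$ is connected and simply connected. By Fact~\ref{f:smale}, $\mathcal W$ is diffeomorphic to $B^{m+6}$. Fact~\ref{f:dm} then corrects the density. The resulting $g$ is a locally bi-Lipschitz homeomorphism between compact sets, so it is $C_p$-conditioned.

Now compose three networks, each with accuracy $\alpha$ and its own padding. The first is a model of $u_{m+6}$, from Theorem~\ref{t:lc}(b). The second is the network of Lemma~\ref{l:transfer} for $g$. The third is the inverse of a model of $u_6$. The composition has conditioning $C_p\log^2(1/\alpha)$ and padding $C_p\log^3(1/\alpha)$. Its output is within $C_p\,\alpha\log(1/\alpha)$ of $p\times\ga_N$ in $W_1$. Take $\alpha=c_p\ep^2$.\qed

\subsection{Proof of Theorem~\ref{t:top}(b)}

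Since $M$ is a compact submanifold, for some $r>0$ its closed $3r$-neighborhood retracts onto it. Moreover $p(B(x,s))\ge c_ps^m$ for $x\in M$ and $s\le r$.

Let $F$ denote the first $d$ coordinates of $f$, and let $Z'\sim\ga_n$ be independent of everything else. For $x\in M$ and $0\le\theta\le\pi/2$ define
\[
H_\theta(x)=F\big(\cos\theta\;f^{-1}(x,V)+\sin\theta\;Z'\big),\qquad\Gamma(x)=\max_\theta\dist(H_\theta(x),M).
\]
Then $H_0(x)=x$ and $H_{\pi/2}$ is constant. If $\Gamma\le3r$ on $M$, composing with the retraction would contract $M$. So for every value of $(V,Z')$ there is $x_0\in M$ with $\Gamma(x_0)>3r$. Since $\Gamma$ is $L^2$-Lipschitz, $\Gamma\ge2r$ within distance $r/L^2$ of $x_0$. As $X$ is independent of $(V,Z')$,
\begin{equation}\label{e:low}
\Pr[\Gamma(X)\ge2r]\ge c_pL^{-2m}.
\end{equation}

For an upper bound, let $D(z)=\dist(F(z),M)$ and $Z_\theta=\cos\theta\,Z+\sin\theta\,Z'$. The function $D$ is $L$-Lipschitz, and $\E D(Z)\le\ep$. For each $\theta$, the vectors $Z_\theta$ and $\partial_\theta Z_\theta$ are independent standard Gaussians. By the theorems of Rademacher and Fubini,
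\[
\E\Big[\max_\theta D(Z_\theta)^2-D(Z)^2\Big]\le2\int_0^{\pi/2}\E\Big[D(Z_\theta)\,\big|\langle\nabla D(Z_\theta),\partial_\theta Z_\theta\rangle\big|\Big]d\theta\le\pi L\ep .
\]
Markov's inequality gives $\Pr[\max_\theta D(Z_\theta)\ge r]\le C_pL\ep$. Since $|f^{-1}(X,V)-Z|\le L\Delta$, we have $\Gamma(X)\le\max_\theta D(Z_\theta)+L^2\Delta$. Hence $\Pr[\Gamma(X)\ge2r]\le C_pL^2\ep$. Comparison with \eqref{e:low} gives $L^{2m+2}\ge c_p/\ep$.\qed

\section{Technical Machinery}\label{a:tech}

\subsection{Proof of Lemma~\ref{l:coupling}}

We show that the flow of a compactly supported smooth field on $\R^n$, $n\ge2$, is a limit of networks, uniformly on $\R^n$ together with first derivatives. This suffices. Each factor of $T$ has a bounded and uniformly continuous Jacobian, so such convergence passes to the composition. The singular values then converge uniformly, the pushforward densities converge pointwise, and Scheff\'e's lemma applies.

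Call a compactly supported smooth field $V$ \emph{attainable} if there are networks $f_\tau$, all equal to the identity outside one compact set, with $f_\tau=\mathrm{id}+\tau V+o(\tau)$ in $C^1$ as $\tau\downarrow0$. Composing such families shows that sums of attainable fields are attainable.

If $V$ is attainable, then $(z,M)\mapsto(f_\tau(z),Df_\tau(z)M)$ differs by $o(\tau)$ from an Euler step for $\dot z=V(z)$, $\dot M=DV(z)M$, uniformly for bounded $M$. So the $k$-fold iterate of $f_{t/k}$ converges in $C^1$ to the time-$t$ flow of $V$.

A time-dependent field can be approximated in $C^1$ by fields that are piecewise constant in time. Each of these can be approximated in $C^1$ by a polynomial field times a product of univariate bump functions. The flows converge in $C^1$ under both approximations. It therefore remains to show that $ab\,\partial_y$ is attainable, where $z=(x,y,u)\in\R\times\R\times\R^{n-2}$, and $a=a(y,u)$ and $b=b(x,u)$ are smooth and compactly supported in their arguments. Direct calculation gives
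\begin{equation}\label{e:bracket}
ab\,\partial_y=[\,a\,\partial_x,\ xb\,\partial_y\,]+[\,b\,\partial_y,\ xa\,\partial_x\,].
\end{equation}
The time-$s$ flows of the four fields on the right are affine coupling blocks:
\[
x\mapsto x+sa,\qquad y\mapsto y+sxb,\qquad y\mapsto y+sb,\qquad x\mapsto xe^{sa}.
\]
For each bracket, the group commutator of the two flows at time $s=\sqrt\tau\le1$ equals the identity plus $\tau$ times the bracket, up to $O(\tau^{3/2})$ in $C^1$ on compact sets.

These commutators are the identity outside a fixed compact set. If $|u|$ is large, both flows are trivial. If $|x|$ is large, it stays large, so $b=0$ throughout and the two moves in $x$ cancel. If $|x|$ is bounded and $|y|$ is large, then $a=0$ throughout and the two moves in $y$ cancel. So both brackets in \eqref{e:bracket} are attainable.\qed

\subsection{Proof of Lemma~\ref{l:metrics}}

The events $|f^{-1}(Y)|\le2\sqrt n$ and $|Y-\E Y|\le2B\sqrt n$ have probabilities at least $1/2$ and $15/16$. So some point $y_0$ satisfies both conditions. For $Z\sim\ga_n$ it follows that $\E|f(Z)-y_0|^2\le CB^2n$ and $\E|Y-y_0|^4\le CB^4n^2$. Couple $f(Z)$ and $Y$ so that they differ with probability at most $\delta$. The Cauchy--Schwarz inequality then gives the bound on $W_1$.

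Write $P$ and $Q$ for the densities of $Y$ and $f(Z)$. Then
\[
\log\frac{P(Y)}{Q(Y)}\le Bn+n\log(B\sqrt{2\pi})+\tfrac12\big(2\sqrt n+B|Y-y_0|\big)^2,
\]
and the right side has $L^2$ norm at most $CB^4n$. The set $\{P>2Q\}$ has $P$-probability at most $2\delta$, so it contributes at most $CB^4n\sqrt\delta$ to the divergence. On its complement, $P\log(P/Q)\le2(P-Q)_+$, which integrates to at most $2\delta$.\qed

\end{document}
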